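# Monotone Normality Characterizes Belief Update with Regression in Countable or Compact T1 Tarskian Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which T1 Tarskian logics, in the sense of Abstract Worlds Semantics, support Katsuno–Mendelzon update by arbitrary theories. Over abstract worlds, acting world by world is equivalent both to the Ramsey test and to the existence of regression. Inside a logic, the two requirements come apart. Every T1 logic has an update satisfying the Ramsey test. A countable or compact T1 logic has an update with regression exactly when its space of worlds is monotonically normal, which in the countable case means metrizable. It has an update with both properties exactly when the space is also zero-dimensional. In particular, classical propositional logic admits such an update if and only if it has countably many atoms. The compact case uses theorems of Rudin and Heindorf. For arbitrary T1 logics, monotone normality is necessary for update with regression, but not sufficient.

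## 1 Introduction

Since AGM (Alchourrón et al. 1985), belief change operators have been specified by postulates, and postulates that can be met in Classical Propositional Logic (CPL) may be unsatisfiable elsewhere. Flouris et al. (2006) characterized the *AGM-compliant* logics, those that admit a contraction. Later work covers non-compact logics (Ribeiro et al. 2018), revision in arbitrary Tarskian logics (Falakh et al. 2022), and epistemic spaces (Sauerwald and Thimm 2024). In the Abstract Worlds Semantics (AWS) of Grimaldi et al. (2026), operators are defined on sets of worlds, and their first-order postulates are then translated into a logic. These authors single out the *T1 Tarskian logics*, whose theories correspond to the closed sets of a T1 space. They show that these logics are AGM-compliant, and name update (Katsuno and Mendelzon 1991) as a continuation of their program.

We ask whether T1 logics are equally adequate for update. An update acts on each world separately, and in AWS this has two equivalent first-order formulations. The *Ramsey test* says that there is a weakest prior belief that guarantees a given outcome. *Regression* says that there is a belief recording exactly what an observation after the change reveals about the situation before it. After translation, the first can always be met, while the second constrains the topology of the worlds. We prove that a countable or compact T1 logic has an update with regression iff its space of worlds is *monotonically normal*. In a countable language, the postulates therefore force a metric on the worlds, although they mention no numbers. As far as we know, neither this existence question nor its connection with monotone normality has been considered before.

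Section 2 presents update in AWS. Section 3 moves to Tarskian logics and derives the necessary conditions. Section 4 gives the constructions and the characterization theorems, and Section 5 lists what remains open. All proofs are in the Appendix. Grimaldi et al. report that update was incorporated into AWS in Grimaldi's doctoral thesis, which we know only through their description.

## 2 Update in the Abstract Worlds Semantics Framework

Let $\mathcal I$ be a non-empty set of worlds. In AWS, knowledge and information are arbitrary subsets of $\mathcal I$. To avoid stating everything twice, we work over a *domain* $\mathscr C$, meaning the family of closed sets of a T1 topology on $\mathcal I$. Thus $\mathscr C$ contains $\emptyset$, $\mathcal I$ and all singletons, and is closed under finite unions and arbitrary intersections. AWS itself is the case $\mathscr C=\mathbb P(\mathcal I)$.

**Example 2.1.** A lift stops at a height in $[0,1]$ and is then brought to a floor, so the new information is $B=\{0,1\}$. From which heights *might* it end upstairs, and from which *would* it certainly do so?

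- If it goes to the nearest floor, either one in case of a tie, the answers are $[\frac12,1]$ and $(\frac12,1]$.
- If it may go to either floor unless it is already at one, the answers are $(0,1]$ and $\{1\}$.

All four sets are available in AWS. A language of non-strict inequalities describes only closed sets, so it can answer just one of the two questions for each rule.

### 2.1 World Update Operators

An *operator* is a function $\diamond:\mathscr C\times\mathscr C\to\mathscr C$. The letters $A,B,C$ range over $\mathscr C$, and $a\diamond B$ abbreviates $\{a\}\diamond B$. We keep the numbering of Katsuno and Mendelzon (1991), whose syntax-independence postulate (U4) is automatic here.

**Definition 2.2.** An operator is an *update* if it satisfies:

- **(U1)** $A\diamond B\subseteq B$ (success).
- **(U2)** If $A\subseteq B$ then $A\diamond B=A$ (inertia).
- **(U3)** If $A\ne\emptyset$ and $B\neq\emptyset$ then $A\diamond B\neq\emptyset$ (consistency).
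- **(U5)** $(A\diamond B)\cap C\subseteq A\diamond(B\cap C)$ (superexpansion).
- **(U6)** If $A\diamond B\subseteq C$ and $A\diamond C\subseteq B$ then $A\diamond B=A\diamond C$ (reciprocity).
- **(U7)** $(a\diamond B)\cap(a\diamond C)\subseteq a\diamond(B\cup C)$ (input disjunction).
- **(U8)** $(A\cup A')\diamond B=(A\diamond B)\cup(A'\diamond B)$ (distribution).

An update is *total* if it also satisfies:

- **(U9)** If $(a\diamond B)\cap C\neq\emptyset$ then $a\diamond(B\cap C)\subseteq(a\diamond B)\cap C$ (subexpansion).

An operator is *pointwise* if $A\diamond B=\bigcup_{a\in A}a\diamond B$ for all $A,B$. It is *deterministic* if every $a\diamond B$ has at most one element.

By (U1), (U2) and (U8), an update satisfies $A\cap B\subseteq A\diamond B\subseteq B$. It is therefore an elementary revision, and hence a versatile operator, in the terminology of Grimaldi et al.

We construct updates from preorders $\le_a$ on $\mathcal I$, one for each world $a$. Write $<_a$ for the strict part and $\min_aB$ for the set of minimal elements of $B$. The assignment is *faithful* if $a<_ax$ whenever $x\ne a$. It is *smooth* if, whenever $y\in B\in\mathscr C$, some $x\in\min_aB$ satisfies $x\le_ay$. The next lemma is the soundness argument of Katsuno and Mendelzon.

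**Lemma 2.3.** *Given a faithful and smooth assignment, suppose that $A\diamond B=\bigcup_{a\in A}\min_aB$ belongs to $\mathscr C$ for all $A,B\in\mathscr C$. Then $\diamond$ is a pointwise update. It is total if the preorders are total, and deterministic if they are linear orders.*

### 2.2 Ramsey Test and Regression

The two questions of Example 2.1 correspond to the sets

$$P(B,C)=\{a\mid (a\diamond B)\cap C\neq\emptyset\},\qquad Q(B,C)=\{a\mid a\diamond B\subseteq C\}.$$

The first is the *reverse update* of Lang (2007), which corresponds to regression in reasoning about action. The second is the counterfactual associated with the update (Grahne 1998; Ryan and Schobbens 1997).

**Definition 2.4.** Consider the following postulates:

- **(RG)** For all $B,C$ there is $P\in\mathscr C$ such that, for every $A$, $(A\diamond B)\cap C=\emptyset$ iff $A\cap P=\emptyset$ (regression).
- **(RT)** For all $B,C$ there is $Q\in\mathscr C$ such that, for every $A$, $A\diamond B\subseteq C$ iff $A\subseteq Q$ (Ramsey test).

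**Proposition 2.5.**

1. *An operator satisfies (RG) iff it is pointwise and every $P(B,C)$ is closed.*
2. *If an operator satisfies (RT), every $Q(B,C)$ is closed. The converse holds for pointwise operators.*
3. *In AWS, (RG), (RT) and being pointwise are equivalent.*
4. *On every domain, the operator that returns $A$ if $A\subseteq B$, and $B$ otherwise, is a total pointwise update satisfying (RT).*

Item 3 is an instance of the familiar relation between conjugates and complete additivity (Jónsson and Tarski 1951). Item 4 settles the existence problem for the Ramsey test, so we turn to regression.

## 3 Update applied to Tarskian Logics

We recall the setting of Grimaldi et al. (2026, Section 3). A *representation* of a Tarskian logic $\langle\mathbb L,Cn\rangle$ is a set $\mathcal V$ of valuations $\mathbb L\to\{0,1\}$, none of them constantly $1$, such that $\varphi\in Cn(M)$ iff $\|M\|\subseteq\|\varphi\|$. Here $\|M\|$ is the set of valuations that satisfy all of $M$. We assume $\mathcal V\neq\emptyset$.

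**Definition 3.1.** A *T1 logic* is a Tarskian logic with a representation in which the sets $\|M\|$ form a domain on $\mathcal V$. We call $\mathcal V$, with this topology, its *space of worlds*. The logic is:

- *countable* if $\mathbb L$ is countable;
- *compact* if every $M$ with $Cn(M)=\mathbb L$ has a finite subset with the same property;
- *finitary* if every consequence of a set is a consequence of a finite subset.

The complements of the sets $\|\varphi\|$ form a base of $\mathcal V$. Hence a countable logic has a second countable space, and a compact logic has a compact space. A negation or disjunction is *classical* if it is interpreted as complement or union. Every non-empty T1 space is a space of worlds, since its closed sets can be taken as formulas.

### 3.1 Belief set updates

The map $\|\cdot\|$ is an inclusion-reversing bijection from belief sets to closed sets. We use it to identify belief set operators with operators on closed sets. Writing $K+N=Cn(K\cup N)$, the two postulates become statements about belief sets:

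- **(RG)** For all $M,N$ there is $P$ such that, for every $K$, $(K\diamond M)+N=\mathbb L$ iff $K+P=\mathbb L$.
- **(RT)** For all $M,N$ there is $Q$ such that, for every $K$, $N\subseteq K\diamond M$ iff $Q\subseteq K$.

**Definition 3.2.** A T1 logic is *regression-compliant* if it has an update satisfying (RG).

In classical logics, regression has a second reading: each belief held after the update rests on a single formula believed before it.

**Proposition 3.3.** *In a compact T1 logic with classical negation and disjunction, an update satisfies (RG) iff it satisfies:*

- **(FS)** $K\diamond M=\bigcup_{\varphi\in K}\,(Cn(\varphi)\diamond M)$ (finite support).

### 3.2 Separation properties of Tarskian logics

A space is *regular* if a point and a closed set not containing it always have disjoint neighborhoods. It is *zero-dimensional* if its clopen sets form a base. The following notion is due to Heath et al. (1973). We use its equivalent pointwise form (Borges 1973).

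**Definition 3.4.** A T1 space is *monotonically normal* if one can assign to each open $U$ and each $x\in U$ an open set $\mu(x,U)\ni x$ so that

$$\mu(x,U)\cap\mu(y,U')\neq\emptyset\quad\text{implies}\quad x\in U'\ \text{ or }\ y\in U.$$

Such a space is regular, and hence Hausdorff, because $\mu(x,U)$ is disjoint from $\bigcup_{y\notin U}\mu(y,\{x\}^c)$.

An update provides a candidate for $\mu(x,U)$: the worlds that move to $x$ when they must move either to $x$ or out of $U$. Regression makes this set open, and reciprocity gives the implication above.

**Theorem 3.5.** *Let $\diamond$ be an operator of a T1 logic satisfying (U1)–(U3). Suppose that it satisfies (RG), or that it is deterministic and satisfies (RT). Then:*

1. *$\mathcal V$ is regular.*
2. *If $\diamond$ satisfies (U6), $\mathcal V$ is monotonically normal.*
3. *If $\diamond$ satisfies (RT), $\mathcal V$ is zero-dimensional.*

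That retractions onto closed sets force separation properties is well known in topology (van Douwen 1975). Item 2 identifies what a rationality postulate adds to this.

**Example 3.6.** Let the formulas be the finite, possibly empty, disjunctions of equations $x=n$, where $x$ is a single variable ranging over $\mathbb N$. The closed sets are $\mathbb N$ and its finite subsets. This logic is countable, compact, finitary and T1, so it is AGM-compliant. Its space is not regular, so it is not regression-compliant.

**Remark 3.7.** Dropping success does not remove the obstruction in item 1. Suppose an operator $\circledcirc$ satisfies (U2) and (RG), and $(A\circledcirc B)\cap B\ne\emptyset$ for all non-empty $A,B$. Then $A\diamond B=(A\circledcirc B)\cap B$ satisfies (U1)–(U3). It also satisfies (RG), since the witness of $\circledcirc$ for $(B,B\cap C)$ serves for $(B,C)$.

## 4 Multiple Change Update Operators

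We now prove converses of Theorem 3.5. The difficulty is that a single order for each world must serve all inputs at once. Minima have to exist in every non-empty closed set, and both the updates and their regressions have to be closed.

### 4.1 Sphere Constructions in Countable Logics

**Theorem 4.1.** *For a countable T1 logic, the following are equivalent:*

1. *some operator satisfies (U1)–(U3) and (RG);*
2. *some total update satisfies (RG);*
3. *$\mathcal V$ is monotonically normal;*
4. *$\mathcal V$ is metrizable.*

The construction gives each world a system of spheres (Lewis 1973; Grove 1988) in which every sphere of a world is also a sphere of all nearby worlds. To keep the spheres nested, we borrow the idea behind the barycentric subdivision of the nerve of a cover. Chains of sets attached to points are also a known tool in metrization theory (Collins et al. 1985).

One might expect to take a metric and move to the nearest worlds. This can violate (U3) however the metric is chosen.

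**Proposition 4.2.** *Consider the logic of finite disjunctions of non-strict linear inequalities with rational coefficients, in real variables $x_0,x_1,\dots$. It has a total update satisfying (RG). Yet for every metric inducing its topology, some non-empty closed set has no point nearest to the origin.*

### 4.2 Prioritized Constructions in Compact Logics

Without countability there may be no metric. We use priorities among propositions instead, in the spirit of Winslett (1988). A set *separates* two points if it contains exactly one of them.

**Definition 4.3.** A *taxonomy* of a space $Z$ is a family $\mathcal F$ of clopen sets such that any two members are nested or disjoint, and any two distinct points are separated by a member. Fix a well-order of $\mathcal F$. For $c,p,q\in Z$, write $p\prec_cq$ if $p\ne q$ and the first member that separates $p$ from $q$ does not separate $p$ from $c$.

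A comparison $p\prec_cq$ may involve infinitely many members of higher priority. Nevertheless, it is stable under small changes of $c$ and $q$.

**Lemma 4.4.** *Each $\prec_c$ is a strict linear order with least element $c$. For each $p$, the set $\{(c,q)\mid p\prec_cq\}$ is open in $Z\times Z$.*

These orders can be transported along a continuous map, at the cost of becoming partial.

**Proposition 4.5.** *Let $Z$ be a compact space with a taxonomy, and let $f$ map $Z$ continuously onto a Hausdorff space of worlds $\mathcal V$. Then the logic has an update satisfying (RG), which can be taken deterministic if $f$ is injective.*

Such a map is supplied by the solution of Nikiel's conjecture, which we quote.

**Theorem 4.6 (Rudin 2001).** *Every compact monotonically normal space is a continuous image of a compact linearly ordered space.*

**Theorem 4.7.** *For a compact T1 logic, the following are equivalent:*

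1. *some operator satisfies (U1)–(U3), (U6) and (RG);*
2. *some update satisfies (RG);*
3. *$\mathcal V$ is monotonically normal;*
4. *$\mathcal V$ is Hausdorff and is a continuous image of a compact linearly ordered space.*

The characterization does not extend to all T1 logics. Our counterexample is the Michael line, which Heath and Lutzer (1974) used for a related extension problem.

**Proposition 4.8.** *There is a T1 logic with a monotonically normal space of worlds in which no operator satisfies (U1)–(U3) and (RG).*

### 4.3 Deterministic Operators and Classical Logic

It remains to determine when one update can satisfy both (RT) and (RG), as happens in AWS. The same condition governs deterministic updates satisfying (RT), which correspond to the conditionals of Stalnaker (1968) with theories as antecedents. We need one more published result.

**Theorem 4.9 (Heindorf 1997).** *A Boolean algebra embeds into a Boolean algebra generated by a chain iff it is generated by a set in which any two elements are comparable or disjoint.*

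**Theorem 4.10.** *For a T1 logic that is countable or compact, the following are equivalent:*

1. *some update satisfies (RT) and (RG);*
2. *some deterministic update satisfies (RT);*
3. *some deterministic update satisfies (RT) and (RG);*
4. *$\mathcal V$ is monotonically normal and zero-dimensional.*

Under item 3, each map $a\mapsto a\diamond B$ with $B\ne\emptyset$ is a continuous closed retraction onto $B$. Such retractions were known to exist, one closed set at a time, in zero-dimensional separable metric spaces (Engelking 1969) and in Stone spaces of subalgebras of interval algebras (Rubin 1983). The theorem shows that they can be chosen to satisfy all the update postulates together, and that this characterizes these spaces among the second countable and the compact T1 spaces.

**Corollary 4.11.** *A compact and finitary T1 logic is regression-compliant iff its space of worlds has a taxonomy. In that case it has a deterministic update satisfying (RT) and (RG).*

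**Corollary 4.12.**

1. *Every countable T1 logic with classical negation, such as CPL with countably many atoms, has a deterministic update satisfying (RT) and (RG).*
2. *In CPL with uncountably many atoms, no operator satisfies (U1)–(U3) and (RG). Moreover, no update satisfies (FS), and no deterministic update satisfies (RT).*

The size of the language is not itself the obstacle. Take classical logic over atoms $p_r$, for $r\in\mathbb R$, with the axioms $p_r\to p_s$ for $r<s$. The sets $\|p_r\|$ form a taxonomy, so this logic is regression-compliant.

The failure in CPL is also specific to multiple change. For the operator of Proposition 2.5(4), $P(B,C)$ is either empty or $B^c\cup(B\cap C)$, and this is closed whenever $B$ is defined by a single formula.

The table records which updates exist in our examples.

| T1 logic | (RT) | (RG) | Both |
|---|---|---|---|
| Countable, with classical negation | yes | yes | yes |
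| Linear inequalities (Proposition 4.2) | yes | yes | no |
| Equations (Example 3.6) | yes | no | no |
| CPL with uncountably many atoms | yes | no | no |

## 5 Conclusions And Future Work

Two axiomatizations that define the same operators in AWS can behave very differently after translation. Update with the Ramsey test exists in every T1 logic. Among countable or compact T1 logics, update with regression exists exactly under monotone normality, and the two can be combined exactly when the space is also zero-dimensional. The space of worlds thus distinguishes logics that AGM-compliance treats alike.

Three questions remain open here. We have no characterization for T1 logics that are neither countable nor compact, where Proposition 4.8 shows that a further condition is needed. In compact logics that are neither countable nor zero-dimensional, our construction gives partial orders, and we do not know whether (U9) can always be added. Finally, our arguments use unions of closed sets, so they do not apply to non-topological logics such as Horn logic.

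## A Proofs

Under (U1), the empty input is trivial: $A\diamond\emptyset$ and $P(\emptyset,C)$ are empty, and $Q(\emptyset,C)$ is the whole space. When checking that sets are closed, we therefore assume $B\neq\emptyset$.

**Proof of Lemma 2.3.** The operator is pointwise and satisfies (U1) and (U8) by construction. Faithfulness gives $\min_aB=\{a\}$ for $a\in B$, hence (U2). Smoothness gives (U3). A minimal element of $B$ that lies in $C$ is minimal in $B\cap C$, which gives (U5). An element minimal in both $B$ and $C$ is minimal in $B\cup C$, which gives (U7).

Assume the hypotheses of (U6), and let $a\in A$ and $x\in\min_aB$. Then $x\in C$. If some $y\in C$ had $y<_ax$, smoothness would give $z\in\min_aC\subseteq B$ with $z<_ax$, which is impossible. So $\min_aB\subseteq\min_aC$, and the reverse inclusion is symmetric.

Suppose $\le_a$ is total, $x\in(\min_aB)\cap C$ and $y\in\min_a(B\cap C)$. Then $y\le_ax\le_az$ for all $z\in B$, so $y\in\min_aB$. This gives (U9). Finally, a subset of a linear order has at most one minimal element. ∎

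**Proof of Proposition 2.5.**

1. Assume (RG). Taking $A$ to be a singleton shows that the witness for $(B,C)$ is $P(B,C)$, which is therefore closed. Taking $C=\{y\}$ shows that $y\in A\diamond B$ iff $y\in a\diamond B$ for some $a\in A$. Conversely, for a pointwise operator, $A\diamond B$ meets $C$ iff $A$ meets $P(B,C)$.
2. Singletons show that the witness in (RT) is $Q(B,C)$. For a pointwise operator, $A\diamond B\subseteq C$ iff $A\subseteq Q(B,C)$.
3. All sets are closed, so it remains only to show that (RT) implies being pointwise. Under (RT), the sets $A\diamond B$ and $\bigcup_{a\in A}a\diamond B$ have the same supersets, so they are equal.
4. Let $\le_a$ put $a$ first and tie all other worlds. Lemma 2.3 yields the stated operator. The set $Q(B,C)$ is $\mathcal I$ if $B\subseteq C$, and $B\cap C$ otherwise. Apply item 2. ∎

**Proof of Proposition 3.3.** The sets $\|\varphi\|$ form a base and are closed under Boolean operations. By compactness they are exactly the clopen sets, and any closed set disjoint from a closed set $C$ has a clopen superset disjoint from $C$. By (U8), $\diamond$ is monotone in its first argument. So (FS) amounts to the following: whenever $A\diamond B\subseteq D$ with $D$ clopen, some clopen $E\supseteq A$ satisfies $E\diamond B\subseteq D$.

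Assume (RG), and let $A\diamond B\subseteq D$ with $D$ clopen. Then $A$ is disjoint from the closed set $P(B,D^c)$. Any clopen $E\supseteq A$ disjoint from that set is as required.

Assume (FS). Given $B$ and $C$, let $P$ be the complement of the union of all clopen $E$ with $(E\diamond B)\cap C=\emptyset$. If $(A\diamond B)\cap C=\emptyset$, choose a clopen $D\supseteq A\diamond B$ disjoint from $C$. Then (FS) puts $A$ inside one such $E$, so $A\cap P=\emptyset$. Conversely, if $A\cap P=\emptyset$, finitely many such sets $E$ cover $A$. Then (U8), or (U2) if $A$ is empty, gives $(A\diamond B)\cap C=\emptyset$. ∎

**Proof of Theorem 3.5.** Every $P(B,C)$ is closed. Under (RG) this is Proposition 2.5(1). In the deterministic case, (U3) gives $P(B,C)=Q(B,C)$ for $B\neq\emptyset$, and Proposition 2.5(2) applies.

Suppose $x\in B$ and both $B$ and $B\setminus\{x\}$ are closed. By (U1) and (U3),

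$$O(B,x):=\{a\mid a\diamond B=\{x\}\}=P(B,B\setminus\{x\})^c. \tag{1}$$

This set is open, and it contains $x$ by (U2). Now let $U$ be open and $x\in U$. Put $B=U^c\cup\{x\}$ and $\mu(x,U)=O(B,x)$.

1. The open set $P(B,\{x\})^c$ contains $U^c$ by (U2), and it is disjoint from $\mu(x,U)$. So $\mathcal V$ is regular.
2. Suppose $a\in\mu(x,U)\cap\mu(y,U')$, with $x\notin U'$ and $y\notin U$. Then $x\neq y$. We have $a\diamond B=\{x\}\subseteq\{x,y\}$ and $a\diamond\{x,y\}\subseteq\{x,y\}\subseteq B$. By (U6), $a\diamond\{x,y\}=\{x\}$. By symmetry it also equals $\{y\}$, a contradiction.
3. Under (RT), the open set $\mu(x,U)=Q(B,\{x\})$ is also closed. It is contained in $U$ by the proof of item 1. ∎

**Proof of Theorem 4.1.** Item 2 implies item 1 trivially, and item 3 by Theorem 3.5. Each of items 1, 3 and 4 implies that $\mathcal V$ is regular. By Urysohn's theorem, a regular second countable T1 space embeds in the Hilbert cube. So a regular $\mathcal V$ satisfies item 4, and its topology is induced by a totally bounded metric $d\le1$. It remains to derive item 2 from such a metric.

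*Spheres.* For $n\ge0$, put $\varepsilon_n=3^{-n}$ and choose a finite $D_n\subseteq\mathcal V$ such that $d(a,D_n)<\varepsilon_n$ for every $a$. For each non-empty $s\subseteq D_n$, define

$$W_{n,s}=\{a\mid d(a,p)<\varepsilon_n\text{ for all }p\in s\}\ \cap\ \{a\mid d(a,p)<d(a,q)\text{ for all }p\in s,\ q\in D_n\setminus s\},$$

$$S_{n,s}=\{x\mid d(x,s)\le2\varepsilon_n\}.$$

The first set is open and the second is closed. Call $S_{n,s}$ a *sphere of $a$ of level $n$* if $a\in W_{n,s}$. There are only finitely many spheres of each level in total. Every $a$ has a sphere of every level: take for $s$ the points of $D_n$ nearest to $a$. By the triangle inequality, a sphere $S$ of $a$ of level $n$ satisfies

$$\{x\mid d(a,x)\le\varepsilon_n\}\subseteq S\subseteq\{x\mid d(a,x)\le3\varepsilon_n\}. \tag{2}$$

In particular, spheres of level $0$ equal $\mathcal V$.

The spheres of $a$ form a chain. For different levels this follows from (2). If $a\in W_{n,s}\cap W_{n,t}$, then $s$ and $t$ are nested, since $p\in s\setminus t$ and $q\in t\setminus s$ would give $d(a,p)<d(a,q)<d(a,p)$.

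*Orders.* Let $x\le_ay$ iff every sphere of $a$ that contains $y$ contains $x$. This is a total preorder, and the assignment is faithful by (2). Let $B$ be closed and non-empty. If $a\in B$, then $\min_aB=\{a\}$. Otherwise $d(a,B)>0$, so by (2) the spheres of $a$ that meet $B$ form a finite non-empty chain. If $S$ is the smallest of them, then $\min_aB=B\cap S$. Since minima exist and the preorders are total, the assignment is smooth.

*Updates are closed.* Let $A$ be closed, put $E=\bigcup_{a\in A}\min_aB$, and suppose $y\in\overline E\setminus E$. Fix $n$. By (2), $E$ is the union of finitely many closed sets $B\cap S$, with $S$ of level below $n$, and a set of points within distance $3\varepsilon_n$ of $A$. The point $y$ must lie in the closure of the latter set, so $d(y,A)\le3\varepsilon_n$. As $n$ is arbitrary, $y\in A$. Also $y\in B$, so $y\in E$, a contradiction. Lemma 2.3 now gives a total pointwise update.

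*Regressions are closed.* Let $a\notin P(B,C)$. Some sphere $S_{n,s}$ of $a$ meets $B$ and misses $B\cap C$. Indeed, if $a\notin B$, take the smallest one that meets $B$. If $a\in B$, then $a\notin C$, and a sphere of high enough level misses $C$.

For every $a'\in W_{n,s}$, this same set is a sphere of $a'$ that meets $B$. Hence $\min_{a'}B\subseteq B\cap S_{n,s}$, which misses $C$. So $W_{n,s}$ is a neighborhood of $a$ disjoint from $P(B,C)$. Proposition 2.5(1) gives (RG). ∎

**Proof of Proposition 4.2.** The complements of the sets $\|\varphi\|$ are the finite intersections of open rational half-spaces. So the space is $\mathbb R^{\mathbb N}$ with the product topology, and Theorem 4.1 applies.

Let $d$ induce this topology. Put $o=(0,0,\dots)$, $b=(1,1,\dots)$ and $\delta=d(o,b)/3$. Choose $k$ so that every point agreeing with $o$ on the coordinates below $k$ is at distance less than $\delta$ from $o$, and likewise for $b$.

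For $n\ge1$, consider the path whose point at time $t\in[0,1]$ has coordinate $k$ equal to $n$ and all other coordinates equal to $t$. Its distance from $o$ starts below $\delta$ and ends above $2\delta$. So it contains a point $y_n$ with $d(o,y_n)=(1+1/n)\delta$. The set $\{y_n\mid n\ge1\}$ is closed, because coordinate $k$ of $y_n$ is $n$. It has no point nearest to $o$. ∎

**Proof of Lemma 4.4.** Assign to $p$ the binary sequence indexed by $\mathcal F$ that has a $1$ at $F$ iff $F$ separates $p$ from $c$. This map is injective, sends $c$ to the zero sequence, and turns $\prec_c$ into the lexicographic order. This proves the first claim.

Let $p\prec_cq$, and let $F$ be the first member separating $p$ from $q$. Let $G$ be whichever of $F$ and $F^c$ contains $p$. Then $G\times G^c$ is an open neighborhood of $(c,q)$. We show that $p\prec_{c'}q'$ for all $(c',q')\in G\times G^c$.

Suppose not. Since $p\ne q'$, we have $q'\prec_{c'}p$. Let $F'$ be the first member separating $p$ from $q'$. It separates $p$ from $c'$, whereas $F$ does not, so $F'\neq F$. As $F$ also separates $p$ from $q'$, the member $F'$ precedes $F$. Hence $F'$ does not separate $p$ from $q$. Thus:

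- $F$ has $p,c'$ on one side and $q,q'$ on the other;
- $F'$ has $p,q$ on one side and $c',q'$ on the other.

All four intersections of a side of $F$ with a side of $F'$ are then non-empty. This is impossible, because $F$ and $F'$ are nested or disjoint. ∎

**Proof of Proposition 4.5.** The space $\mathcal V$ is compact Hausdorff. We use throughout that a continuous map from a compact space to a Hausdorff space sends closed sets to closed sets.

*Orders.* By Lemma 4.4, each set $\{q\mid q\preceq_cp\}$ is closed. For fixed $c$ these sets form a chain, so by compactness every non-empty closed subset of $Z$ has a $\prec_c$-least element. Let $m_c(x)$ be the least element of $f^{-1}(x)$, and define

$$x\le_ay\quad\text{iff}\quad m_c(x)\preceq_cm_c(y)\ \text{ for all }c\in f^{-1}(a).$$

Each $m_c$ is injective. So $\le_a$ is a partial order, and $x<_ay$ iff all these inequalities are strict. The assignment is faithful because $m_c(a)=c$ for $c\in f^{-1}(a)$. If $f$ is injective, the orders are linear.

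*Smoothness.* The set

$$\{x\mid x\le_ay\}=\bigcap_{c\in f^{-1}(a)}f\big(\{q\mid q\preceq_cm_c(y)\}\big)$$

is closed. By compactness, every non-empty $\le_a$-chain in a closed set $B$ has a lower bound in $B$. Zorn's lemma gives a minimal element of $B$ below any given $y\in B$.

*Closedness.* For $x\in\mathcal V$, the set

$$H_x=\{(c,q)\mid q\preceq_cm_c(x)\}=\bigcap_{p\in f^{-1}(x)}\{(c,q)\mid q\preceq_cp\}$$

is closed by Lemma 4.4. The relation $x<_ay$ fails iff $q\preceq_cm_c(x)$ for some $c\in f^{-1}(a)$ and $q\in f^{-1}(y)$, that is, iff $(a,y)\in(f\times f)(H_x)$. Hence, for closed $B$, the set

$$\Gamma_B=\{(a,y)\mid y\in\min\nolimits_aB\}=(\mathcal V\times B)\cap\bigcap_{x\in B}(f\times f)(H_x)$$

is closed. Now $\bigcup_{a\in A}\min_aB$ is the second projection of $\Gamma_B\cap(A\times\mathcal V)$, and $P(B,C)$ is the first projection of $\Gamma_B\cap(\mathcal V\times C)$. Both are closed. Apply Lemma 2.3 and Proposition 2.5(1). ∎

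**Proof of Theorem 4.7.** The implication $2\Rightarrow1$ is trivial, $1\Rightarrow3$ is Theorem 3.5, and $3\Rightarrow4$ follows from Theorem 4.6.

For $4\Rightarrow2$, let $\mathcal V$ be a continuous image of a compact linearly ordered space $L$. Give $Z=L\times\{0,1\}$ the lexicographic order and its order topology. Every subset of $L$ has a supremum, so the same holds in $Z$, and $Z$ is compact. The projection onto $L$ is continuous, since preimages of open rays are open rays. Thus $Z$ maps continuously onto $\mathcal V$.

If $z<z'$ in $Z$, there are adjacent points $u<u'$ in $[z,z']$. Indeed, either $z$ and $z'$ are adjacent, or some $(l,i)$ lies strictly between them and we take $(l,0)$ and $(l,1)$. The initial segment ending at $u$ is clopen and separates $z$ from $z'$. So the clopen initial segments, which form a chain, are a taxonomy of $Z$. Apply Proposition 4.5. ∎

**Proof of Proposition 4.8.** Let $\mathcal V=\mathbb R$, where the irrationals are isolated and the rationals keep their usual neighborhoods. For irrational $x$, put $\mu(x,U)=\{x\}$. For rational $x$, choose $\varepsilon>0$ with $(x-2\varepsilon,x+2\varepsilon)\subseteq U$ and put $\mu(x,U)=(x-\varepsilon,x+\varepsilon)$.

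Suppose $\mu(x,U)$ meets $\mu(y,U')$. If $x$ is irrational then $x\in U'$, and if $y$ is irrational then $y\in U$. Otherwise $|x-y|$ is less than twice the larger radius, so again $x\in U'$ or $y\in U$. Thus the space is monotonically normal.

Suppose an operator satisfies (U1)–(U3) and (RG). The set $\mathbb Q$ is closed. The closed sets $P(\mathbb Q,\{q\})$, for $q\in\mathbb Q$, cover $\mathbb R$ by (U1) and (U3). By Baire's theorem, one of them is dense in an open interval for the usual topology. Being closed in $\mathcal V$, it contains every rational of that interval. But by (U2), the only rational in $P(\mathbb Q,\{q\})$ is $q$. ∎

**Proof of Theorem 4.10.** Item 3 implies items 1 and 2, and each of these implies item 4 by Theorem 3.5. Assume item 4. It suffices to find a deterministic update satisfying (RG). Such an update is pointwise and has $Q(B,C)=P(B,C)$ for $B\ne\emptyset$, so it satisfies (RT) by Proposition 2.5.

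*Compact case.* Take $Z$ and a continuous surjection $f:Z\to\mathcal V$ as in the proof of Theorem 4.7. The chain of clopen initial segments separates the points of the compact space $Z$, so it generates the algebra of clopen sets of $Z$. Taking preimages under $f$ embeds the clopen algebra of $\mathcal V$ into this algebra. By Theorem 4.9, the clopen algebra of $\mathcal V$ is generated by a family whose members are pairwise nested or disjoint. Since $\mathcal V$ is zero-dimensional and T1, this family separates points. It is therefore a taxonomy of $\mathcal V$. Apply Proposition 4.5 to the identity map.

*Countable case.* The space has a countable clopen base $F_0,F_1,\dots$. Let $S_n(a)$ be the set of worlds that none of $F_0,\dots,F_{n-1}$ separates from $a$. For fixed $n$, these sets form a finite clopen partition. For fixed $a$, they form a decreasing neighborhood base.

Fix a well-order of $\mathcal V$. Put $x<_ay$ if $x$ belongs to $S_n(a)$ for more indices $n$ than $y$ does, or for the same indices and $x$ precedes $y$. These are faithful linear orders.

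A non-empty closed set $B$ has a $<_a$-least element $r(a)$. If $a\in B$, it is $a$. Otherwise it is the first point of $B\cap S_m(a)$, where $m$ is the largest index for which this set is non-empty. So the assignment is smooth. Moreover:

- if $S_n(a)$ meets $B$, then $r$ maps $S_n(a)$ into itself;
- if $S_n(a)$ misses $B$, then $r$ is constant on $S_n(a)$.

The first fact makes $r$ continuous at points of $B$, and the second at all other points. So $P(B,C)=r^{-1}(C)$ is closed.

It remains to show that $r(A)$ is closed for closed $A$. Suppose $y\in\overline{r(A)}\setminus r(A)$, and fix $n$. As the space is T1, $S_n(y)$ contains infinitely many points of $r(A)$. Only finitely many values of $r$ come from cells $S_n(a)$ that miss $B$. So for some $a\in A$ we have $r(a)\in S_n(y)\cap S_n(a)$, and thus $a\in S_n(y)$. As $n$ is arbitrary, $y\in A$. Also $y\in B$, so $y=r(y)\in r(A)$, a contradiction. Apply Lemma 2.3 and Proposition 2.5(1). ∎

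**Proof of Corollary 4.11.** If the logic is regression-compliant, $\mathcal V$ is monotonically normal and hence Hausdorff. Since the logic is finitary, every cover of $\|\varphi\|^c$ by basic open sets has a finite subcover. So $\|\varphi\|^c$ is compact, and therefore closed. Thus $\mathcal V$ is zero-dimensional, and the compact case of the preceding proof gives a taxonomy.

Conversely, a space with a taxonomy is Hausdorff. Proposition 4.5, applied to the identity map, gives a deterministic update satisfying (RG). It satisfies (RT) as in the preceding proof. ∎

**Proof of Corollary 4.12.** For item 1, classical negation makes each $\|\varphi\|$ clopen. So $\mathcal V$ is zero-dimensional, hence regular, hence metrizable by Urysohn's theorem. Apply Theorems 4.1 and 4.10.

For item 2, by Proposition 3.3 it suffices to refute the hypotheses of Theorem 3.5. Suppose they hold. Let $B$ be the closed set of valuations that make at most one atom true, and let $e_p$ make exactly $p$ true. The set $B\setminus\{e_p\}=B\cap\|\neg p\|$ is closed. By (1), the sets $O(B,e_p)$ are non-empty, open and pairwise disjoint.

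Each of them contains all the models of some consistent conjunction of literals. Since there are uncountably many atoms, infinitely many of these conjunctions have the same length $k$. Take $2^k+1$ of them. Each is satisfied by at least a fraction $2^{-k}$ of the assignments to the finitely many atoms involved. So two of them have a common model, which contradicts disjointness. ∎
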